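# Ultimate Fixpoint Semantics for DatalogMTL with Negation: Expressive Power and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kripke-Kleene and well-founded semantics of DatalogMTL$^\neg$ were recently defined by choosing an approximator of the immediate consequence operator. We ask what they become under the most precise choice, the *ultimate* approximator. Over the rational timeline, the sets of natural numbers definable under the ultimate Kripke-Kleene semantics are exactly the $\Pi^1_1$ sets. Those definable under the ultimate well-founded semantics are exactly the sets on the third level $\Sigma^\mu_3$ of Lubarsky's fixpoint hierarchy. Propositional programs and a single fact suffice. With rules grounded over the constants of the input, both semantics become decidable if the intervals of the program are bounded. With the same grounding, both are EXPSPACE-complete in data complexity over the integer timeline.

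## 1 Introduction

DatalogMTL [3] adds the operators of metric temporal logic to Datalog. Its extension with unrestricted negation, DatalogMTL$^\neg$, first received a stable model semantics [22]. Pollaci [15] then obtained Kripke-Kleene, well-founded, supported and stable semantics from Approximation Fixpoint Theory (AFT), by approximating the immediate consequence operator $T$ with a Fitting-style three-valued operator $\Psi$.

This involves a choice, and the choice matters. Suppose that nothing is known about when a patient sleeps, and that a dose due at time 8 can be given in either of two ways:

$$\begin{aligned}
\mathit{Awake}&\leftarrow \mathsf{not}\ \mathit{Asleep}, & \mathit{Dose}&\leftarrow \mathit{Due}\wedge \boxminus_{[0,1]}\mathit{Awake},\\
\mathit{Asleep}&\leftarrow \mathsf{not}\ \mathit{Awake}, & \mathit{Dose}&\leftarrow \mathit{Due}\wedge \mathsf{not}\ \boxminus_{[0,2]}\mathit{Awake}.
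\end{aligned}$$

Given $\mathit{Due}@8$, one of the rules for $\mathit{Dose}$ fires under every sleep pattern. Yet the well-founded model of $\Psi$ leaves $\mathit{Dose}$ undefined at 8.

AFT has a canonical remedy. Every operator has a most precise approximator, called *ultimate* [5], and here it makes $\mathit{Dose}$ true at 8. For finite propositional logic programs, the ultimate Kripke-Kleene and well-founded models can both be computed with a satisfiability oracle [5]. One might therefore expect an oracle for metric temporal satisfiability to suffice for DatalogMTL$^\neg$. We show that this fails for the well-founded model, and we determine the exact price of precision.

1. *Rational timeline.* The ultimate Kripke-Kleene semantics defines exactly the $\Pi^1_1$ subsets of $\mathbb N$. The ultimate well-founded semantics defines exactly the $\Sigma^\mu_3$ subsets (Theorem 5.1), the class given by parity games with priorities $1,2,3$ on computable infinite graphs. For one fixed propositional program and dataset, no $\Pi^1_1$ or $\Sigma^1_1$ oracle computes the ultimate well-founded model (Corollary 5.1).
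2. *Bounded intervals.* Over the rationals, both semantics are decidable for programs whose intervals are bounded (Theorem 6.1).
3. *Integer timeline.* Both semantics are EXPSPACE-complete in data complexity (Theorem 6.2).

Throughout, rules are grounded over the constants of the program and dataset, and numbers are written in binary.

Section 2 collects the background. Section 3 shows that a single rule body can express any $\Sigma^1_1$ condition. Sections 4 and 5 prove the lower and upper bounds over the rationals, and Section 6 treats the decidable cases. Section 7 discusses earlier results and the origins of our techniques.

## 2 Preliminaries

### 2.1 AFT

We use consistent AFT [5] on the powerset of a set $\mathbb F$. Pairs $(I,J)$ with $I\subseteq J\subseteq\mathbb F$ are ordered by precision: $(I,J)\le_p(I',J')$ iff $I\subseteq I'$ and $J'\subseteq J$. A *consistent approximator* of an operator $T$ is a $\le_p$-monotone operator $A=(A^1,A^2)$ on such pairs with $A(K,K)=(T(K),T(K))$ for all $K$.

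The $\le_p$-least fixpoint of $A$ is its *Kripke-Kleene* fixpoint. A fixpoint $(I,J)$ is *stable* if $I$ is the least fixpoint of $A^1(\cdot,J)$ on the subsets of $J$, and $J$ is the least fixpoint of $A^2(I,\cdot)$ on the supersets of $I$. These two operators are monotone, so their least fixpoints are also their least pre-fixpoints. There is a $\le_p$-least stable fixpoint, the *well-founded* fixpoint.

The most precise consistent approximator of $T$ is the *ultimate approximator* [5]:

$$\Omega^1(I,J)=\bigcap_{I\subseteq K\subseteq J}T(K),\qquad \Omega^2(I,J)=\bigcup_{I\subseteq K\subseteq J}T(K).$$

### 2.2 DatalogMTL$^\neg$

We follow [15]. The timeline $\mathbb T$ is $\mathbb Z$ or $\mathbb Q$. *Metric atoms* are given by

$$M::=\top\mid\bot\mid P(\mathbf s)\mid\Diamond^-_\delta M\mid\Diamond^+_\delta M\mid\boxminus_\delta M\mid\boxplus_\delta M\mid M\,\mathcal S_\delta\, M\mid M\,\mathcal U_\delta\, M,$$

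where $\delta$ is a non-negative interval. The subscripts ${\ge}d$, ${>}d$ and $d$ stand for $[d,\infty)$, $(d,\infty)$ and $[d,d]$.

The atom $M_1\,\mathcal U_\delta\, M_2$ holds at $t$ if $M_2$ holds at some $t'$ with $t'-t\in\delta$, and $M_1$ holds throughout $(t,t')$. The atoms $\Diamond^+_\delta M$ and $\boxplus_\delta M$ hold at $t$ if $M$ holds at some, respectively every, $t'$ with $t'-t\in\delta$. The operators $\mathcal S$, $\Diamond^-$ and $\boxminus$ are the mirror images.

A *literal* is a metric atom $M$ or its negation $\mathsf{not}\ M$, and a *body* is a conjunction of literals. A *head* is a relational atom or $\top$, preceded by any number of boxes. A *program* $\Pi$ is a finite set of safe rules. It is *propositional* if all its predicates are nullary. A *dataset* $\mathcal D$ is a finite set of ground relational atoms, each attached to an interval.

Let $\mathcal G$ be the finite set of ground relational atoms over the predicates and constants of $\mathcal D$ and $\Pi$. Let $\mathbb F=\mathcal G\times\mathbb T$ be the set of *point facts*. We identify interpretations with sets $K\subseteq\mathbb F$, and write $K[g]=\{t\mid(g,t)\in K\}$. The set $T(K)=T_{\mathcal D,\Pi}(K)$ contains the point facts asserted by $\mathcal D$. Whenever the body of a ground rule holds at $t$ in $K$, it also contains the point facts needed for the head to hold at $t$. It contains nothing else.

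**Definition 2.1.** The *ultimate Kripke-Kleene model* and *ultimate well-founded model* of $\mathcal D$ and $\Pi$ are the corresponding fixpoints of the ultimate approximator $\Omega$ of $T_{\mathcal D,\Pi}$. A point fact is *true* in $(I,J)$ if it lies in $I$.

The *truth problem* for either semantics asks whether a given point fact is true in the model of given $\mathcal D$ and $\Pi$. A set $A\subseteq\mathbb N$ is *definable* under the semantics if $A=\{n\in\mathbb N\mid (g,n)\text{ is true}\}$ for some $\mathcal D$, $\Pi$ and $g$.

### 2.3 Fixpoint Arithmetic

All classes are lightface. We use two classical facts [9, 13].

- *Kleene's normal form.* Every $\Sigma^1_1$ relation of numbers $\bar n$ and sets $\bar S$ has the form $\exists x\in\mathbb N^{\mathbb N}\ \forall l\ \rho(\bar n,\bar S{\upharpoonright}l,x{\upharpoonright}l)$, with $\rho$ decidable.
- The least fixpoint of a monotone $\Pi^1_1$ operator is $\Pi^1_1$, uniformly in any parameters.

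Fixpoint arithmetic [12, 2] extends first-order arithmetic with least fixpoints ($\mu$) and greatest fixpoints ($\nu$) of formulas that are positive in the bound set variable. The level $\Sigma^\mu_0=\Pi^\mu_0$ consists of the first-order formulas. The level $\Sigma^\mu_{i+1}$ is the closure of $\Sigma^\mu_i\cup\Pi^\mu_i$ under $\wedge,\vee,\exists,\forall$ and $\mu$, and $\Pi^\mu_{i+1}$ is its dual.

For subsets of $\mathbb N$ we have $\Sigma^\mu_1=\Pi^1_1$. Thus $\Sigma^\mu_2$ already contains every set that is arithmetical in a $\Pi^1_1$ set.

Bradfield [2] proved that $A\in\Sigma^\mu_3$ iff there are $\Sigma^0_2$ sets $C,C'\subseteq\mathbb N\times\mathbb N^{\mathbb N}$ with the following property. When two players alternately choose the terms of a sequence $x$, the first can force $(n,x)\in C\setminus C'$ exactly if $n\in A$. We need this result in the following form.

**Lemma 2.1.** For every $A\in\Sigma^\mu_3$ there are a computable function $e$ and a monotone operator $\Theta\colon 2^{\mathbb N}\times2^{\mathbb N}\to2^{\mathbb N}$ such that the relation $n\in\Theta(X,Y)$ is $\Pi^1_1$ and
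$$A=e^{-1}\big(\mu X.\nu Y.\Theta(X,Y)\big).$$

*Proof.* Code the positions $(n,s)$, with $s$ a finite play, by natural numbers. Let $e(n)$ be the initial position for $n$. A $\Sigma^0_2$ condition on a play says that some decidable set of positions is visited only finitely often. Let $E$ and $E'$ be these sets for $C$ and $C'$. The first player must then visit $E$ finitely often and $E'$ infinitely often.

Let $\mathrm{Pre}(X)$ be the set of positions from which that player can force the next position into $X$. By the fixpoint formula for parity games [7], the winning region is $\mu X.\nu Y.\Theta(X,Y)$, where
$$\Theta(X,Y)=\mu Z.\ (E\cap\mathrm{Pre}(X))\cup((E'\setminus E)\cap\mathrm{Pre}(Y))\cup(\mathrm{Pre}(Z)\setminus(E\cup E')).$$
This is the least fixpoint of a monotone arithmetical operator, so it is $\Pi^1_1$. ∎

## 3 The Expressive Power of a Single Rule Body

In Sections 3–5, the timeline is $\mathbb Q$.

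The operator $\Omega^2$ asks whether a body is satisfiable between two bounds. Bodies look weak, since no Boolean connective may occur under a temporal operator. Rules that name subformulas do not help, because the interpretations $K$ in the definition of $\Omega$ need not satisfy any rule. We show that one body can nevertheless express every $\Sigma^1_1$ condition.

Fix nullary predicates $\mathit{Zero},\mathit{Tick},R_1,\dots,R_k$. Call $K$ *clocked* if $K[\mathit{Zero}]=\{0\}$, $K[\mathit{Tick}]=\mathbb N$, and $K[R_j]\subseteq\mathbb N$ for all $j$.

**Theorem 3.1.** For every $\Sigma^1_1$ relation $\mathcal A\subseteq\mathbb N\times(2^{\mathbb N})^k$ there is a body $B$, over the predicates above and finitely many nullary *auxiliary* predicates, such that for all clocked $K$ and all $n\in\mathbb N$:

1. If $B$ holds at $n$ in $K$, then $(n,K[R_1],\dots,K[R_k])\in\mathcal A$.
2. If $(n,K[R_1],\dots,K[R_k])\in\mathcal A$, then $B$ holds at $n$ in an interpretation that differs from $K$ only on auxiliary predicates.
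3. If all auxiliary predicates are empty in $K$, then $B$ fails at $n$.

*Proof.* We describe $\mathcal A$ by a cellular automaton, and then describe the runs of the automaton by literals.

*The automaton.* In Kleene's normal form for $\mathcal A$, code $x$ by the successive gaps of an infinite set $W$. Consider a Turing machine whose one-way tape holds the characteristic sequences of $S_1,\dots,S_k,W,\{n\}$ on $k+2$ tracks. It tests $\rho$ for $l=0,1,\dots$ and halts at the first failure.

The usual encoding of this machine gives a finite alphabet $\Gamma\supseteq\{\#\}\cup\{0,1\}^{k+2}$ and a partial local rule $\gamma\colon\Gamma^3\to\Gamma$, with $\gamma(x,\#,z)=\#$ for all $x,z$. The first step replaces input letters by work letters and creates the head next to $\#$. Halting is represented by an undefined value of $\gamma$.

Thus $(n,\bar S)\in\mathcal A$ iff, for some infinite $W\subseteq\mathbb N$, all the values
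$$w_{i+1}(m)=\gamma(w_i(m-1),w_i(m),w_i(m+1))\qquad(i\in\mathbb N,\ m\in\mathbb Z)\tag{1}$$
are defined. Here $w_0(m)=\#$ for $m<0$. For $m\ge0$, the letter $w_0(m)$ lists the membership bits of $m$ in $S_1,\dots,S_k,W,\{n\}$.

*Tiles.* A *tile* is a tuple $a=(p,x,y,z)\in\{0,1,2\}\times\Gamma^3$. Its *phase* is $p$ and its *parity* is $p\bmod 2$. A tile $(p',x',y',z')$

- *follows* $a$ if $(p,p')\in\{(0,1),(1,2),(2,1)\}$ and $y'=\gamma(x,y,z)$;
- is a *right neighbour* of $a$ if $p'=p$, $x'=y$ and $y'=z$.

The tile $a$ is *initial* if $p=0$ and $y\in\{0,1\}^{k+2}$. In that case $a[j]$ denotes the $j$th bit of $y$. Any condition on $a[j]$ below includes the requirement that $a$ is initial. Let $a_1,\dots,a_r$ list all tiles.

*The body.* We abbreviate
$$\mathsf{Som}\,M=\Diamond^-_{\ge0}\Diamond^+_{\ge0}M,\qquad \mathsf{Alw}\,M=\boxminus_{\ge0}\boxplus_{\ge0}M,$$
$$\triangleright M=M\,\mathcal U_{>0}\top,\qquad \mathsf{Excl}(M,N)=\mathsf{not}\ \mathsf{Som}(M\,\mathcal S_{>0}\,N).$$
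So $\triangleright M$ holds at $t$ iff $M$ holds throughout some interval $(t,t+\varepsilon)$. The literal $\mathsf{Excl}(M,N)$ says that $\triangleright M$ and $N$ never hold at the same point.

The auxiliary predicates are $E_0,E_1,H_1,\dots,H_{k+1}$, and one predicate $C_a$ for each tile $a$. The body $B$ is the conjunction of the following literals, for all tiles $a,a'$, all $b\in\{0,1\}$ and all $1\le j\le k$.

- **(B1)** $\mathsf{Alw}\big(C_{a_1}\,\mathcal U_{\ge0}\,(C_{a_2}\,\mathcal U_{\ge0}\cdots(C_{a_r}\,\mathcal U_{\ge0}\,{\triangleright}E_b)\cdots)\big)$.
- **(B2)** $\mathsf{Excl}(E_0,\triangleright E_1)$; $\mathsf{Excl}(C_a,\triangleright C_{a'})$ if $a\ne a'$; and $\mathsf{Excl}(C_a,\triangleright E_b)$ if $a$ does not have parity $b$.
- **(B3)** $\mathsf{not}\ \mathsf{Som}(C_a\,\mathcal U_{>0}\,{\triangleright}C_{a'})$ if $a'\neq a$ and $a'$ does not follow $a$.
- **(B4)** $\mathsf{Excl}(C_a,\boxplus_1{\triangleright}C_{a'})$ if $a'$ is not a right neighbour of $a$.
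- **(B5)** $\mathsf{Excl}(C_a,\mathit{Tick})$ if $a$ is not initial; and $\mathsf{Excl}(C_a,\mathit{Zero})$ if the first letter of $a$ is not $\#$.
- **(B6)** $\mathsf{Alw}\big((\Diamond^-_{[0,1)}R_j)\,\mathcal U_{\ge0}\,(H_j\,\mathcal U_{\ge0}\,\mathit{Tick})\big)$; $\mathsf{Excl}(C_a,R_j)$ if $a[j]=0$; and $\mathsf{Excl}(C_a,\triangleright H_j)$ if $a[j]=1$.
- **(B7)** $\mathsf{Alw}\,\Diamond^+_{\ge0}(H_{k+1}\,\mathcal S_{>0}\,\mathit{Tick})$; and $\mathsf{Excl}(C_a,\triangleright H_{k+1})$ if $a[k+1]=0$.
- **(B8)** $\mathsf{not}\ {\triangleright}C_a$ if $a[k+2]=0$; and both $\mathsf{not}\ \Diamond^-_{\ge1}{\triangleright}C_a$ and $\mathsf{not}\ \Diamond^+_{\ge1}{\triangleright}C_a$ if $a[k+2]=1$.

Item 3 holds because (B1) fails when $E_0$ is empty.

*Proof of Item 1.* Suppose that $B$ holds at $n$ in $K$. No regularity of $K$ is assumed. By (B1), for all $t$ and $b$ there is a *$b$-chain* from $t$. This is a sequence $t=s_0<\dots<s_q$, with $q\ge0$, such that each $(s_i,s_{i+1})$ lies inside some $K[C_a]$ and $\triangleright E_b$ holds at $s_q$.

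By (B2), one of $\triangleright E_0$ and $\triangleright E_1$ fails at $t$, so the corresponding chain has $q\geq1$. Hence $\triangleright C_a$ holds at $t$ for some tile $a$. This tile is unique by (B2), and we call it $c(t)$.

Now take a $b$-chain from $t$, where $b$ is not the parity of $c(t)$. The function $c$ is constant on each $[s_i,s_{i+1})$, and $c(s_q)$ has parity $b$ by (B2). Let $t^+$ be the first $s_i$ with $c(s_i)\ne c(t)$. The predicate $C_{c(t)}$ holds throughout an open interval ending at $t^+$, so $c(t^+)$ follows $c(t)$ by (B3). In particular, $t^+$ is the least point after $t$ at which the phase differs from that at $t$.

By (B4), $c(t+1)$ is a right neighbour of $c(t)$ for every $t$. So the phase has period 1, and therefore
$$(t+1)^+=t^++1.$$
Put $t_0=0$ and $t_{i+1}=t_i^+$, and let $w_i(m)$ be the middle letter of $c(t_i+m)$. The neighbour relation shows that the three letters of this tile are $w_i(m-1),w_i(m),w_i(m+1)$. Since $c(t_{i+1}+m)$ follows $c(t_i+m)$, equation (1) holds throughout.

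It remains to identify $w_0$. By (B5), $w_0(-1)=\#$ and $c(m)$ is initial for all $m\in\mathbb N$. We read off the bits of these tiles.

- If $m\in K[R_j]$, then $c(m)[j]=1$ by (B6).
- If $m\notin K[R_j]$, then $\Diamond^-_{[0,1)}R_j$ fails throughout $[m,m+1)$. The first literal of (B6) then forces $H_j\,\mathcal U_{\ge0}\,\mathit{Tick}$ at every point of $(m,m+1)$. So $H_j$ holds throughout $(m,m+1)$, and $c(m)[j]=0$.
- By (B7), $\triangleright H_{k+1}$ holds at arbitrarily large natural numbers. So $W=\{m\mid c(m)[k+1]=1\}$ is infinite.
- By (B8), $c(m)[k+2]=1$ iff $m=n$.

Cell $-1$ holds $\#$ forever. Hence, on the cells $m\ge-1$, the words $w_i$ coincide with the run of the automaton on $K[R_1],\dots,K[R_k],W,\{n\}$. That run is therefore infinite, as required.

*Proof of Item 2.* Take an infinite set $W$ and an infinite run $(w_i)$ witnessing membership in $\mathcal A$. Let $(p_i)$ be the sequence $0,1,2,1,2,\dots$. Partition $\mathbb Q$ into the *blocks*
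$$[\,m+1-2^{-i},\ m+1-2^{-i-1})\qquad(i\in\mathbb N,\ m\in\mathbb Z),$$
and give block $(i,m)$ the tile $(p_i,w_i(m-1),w_i(m),w_i(m+1))$.

Let $C_a$ hold on the blocks with tile $a$, and let $E_b$ hold on the blocks whose tile has parity $b$. For $j\le k$, let $H_j$ hold on the intervals $[m,m+1)$ with $m\in\mathbb Z\setminus K[R_j]$. Let $H_{k+1}$ hold on those with $m\in W$. Each auxiliary predicate $N$ is a union of blocks, so $\triangleright N$ is equivalent to $N$.

For (B1), either $E_b$ holds at the current point, or it holds at the right endpoint of the current block. That endpoint is reached through a single $C_a$.

For (B3), suppose that $C_a$ holds throughout $(t,t')$, where $t<t'$, and that $C_{a'}$ holds at $t'$, where $a'\ne a$. Then $t'$ is the left endpoint of a block. It is not an integer, because both parities occur arbitrarily close to the left of each integer. So $a$ and $a'$ are the tiles of blocks $(i,m)$ and $(i+1,m)$, and $a'$ follows $a$.

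For the first literal of (B6), let $t\in[m,m+1)$. If $m\in K[R_j]$, the outer until operator reaches the tick $m+1$. Otherwise, the inner one reaches the tick $\max(m+1,0)$.

The first literal of (B7) holds because $W$ is infinite. The remaining literals follow directly from the definitions, since initial tiles occur exactly on the blocks $[m,m+\frac12)$ with $m\in\mathbb N$. ∎

## 4 Lower Bounds over the Rational Timeline

We now use one body in two ways: existentially through $\Omega^2$, and universally through $\Omega^1$. The well-founded semantics then supplies two alternating fixpoints on top of these quantifiers. Let $\mathcal D_0=\{\mathit{Zero}@0\}$.

**Proposition 4.1.** Let $\Theta(X,Y)$ be a monotone $\Pi^1_1$ operator on subsets of $\mathbb N$, and let $e$ be computable. There is a propositional program such that, over $\mathcal D_0$, the set of time points at which $\mathit{Goal}$ is true is

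1. $e^{-1}(\mu X.\Theta(X,X))$ in the ultimate Kripke-Kleene model;
2. $e^{-1}(\mu X.\nu Y.\Theta(X,Y))$ in the ultimate well-founded model.

*Proof.* Apply Theorem 3.1 to the relation $n\notin\Theta(S_1,\mathbb N\setminus S_2)$, with $R_1=\mathit{In}$ and $R_2=\mathit{Out}$, to obtain a body $B$. Apply it to $e(n)\notin S_1$, with $R_1=\mathit{In}$, to obtain $B'$. Write $\overline L$ for the complement of a literal $L$. The program is

$$\begin{aligned}
\mathit{Tick}&\leftarrow\mathit{Zero},\\
\mathit{Tick}&\leftarrow\boxminus_1\mathit{Tick}\wedge\Diamond^-_{\ge0}\mathit{Zero},\\
N&\leftarrow\mathsf{not}\ N&&\text{for each auxiliary predicate }N,\\
\mathit{Out}&\leftarrow\mathit{Tick}\wedge B,\\
\mathit{In}&\leftarrow\mathit{Tick}\wedge\overline L&&\text{for each literal }L\text{ of }B,\\
\mathit{Goal}&\leftarrow\mathit{Tick}\wedge\overline L&&\text{for each literal }L\text{ of }B'.
\end{aligned}$$

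Call a pair $(I,J)$ *normal* if both components are clocked and every auxiliary predicate is empty in $I$ and holds everywhere in $J$. For a normal pair, put $X=I[\mathit{In}]$ and $Y=\mathbb N\setminus J[\mathit{Out}]$.

As $K$ ranges between $I$ and $J$, the least value of $\Theta(K[\mathit{In}],\mathbb N\setminus K[\mathit{Out}])$ is $\Theta(X,Y)$. By Theorem 3.1, $B$ therefore holds at $n\in\mathbb N$ in some such $K$ iff $n\notin\Theta(X,Y)$. Likewise, $B'$ holds at $n$ in some such $K$ iff $e(n)\notin X$. Both bodies fail at $n$ in $K=I$.

So $\Omega(I,J)$ agrees with $(I,J)$ on $\mathit{Zero}$, $\mathit{Tick}$ and the auxiliary predicates, and its other values are as follows.

| | $\mathit{In}$ | $\mathit{Out}$ | $\mathit{Goal}$ |
|---|---|---|---|
| $\Omega^1(I,J)$ | $\Theta(X,Y)$ | $\emptyset$ | $e^{-1}(X)$ |
| $\Omega^2(I,J)$ | $\mathbb N$ | $\mathbb N\setminus\Theta(X,Y)$ | $\mathbb N$ |

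Every fixpoint $(I,J)$ of $\Omega$ is normal. Indeed, both components interpret $\mathit{Zero}$ as $\{0\}$. Both interpret $\mathit{Tick}$ as a solution of $S=\{0\}\cup\{t\ge0\mid t-1\in S\}$, and the only solution is $\mathbb N$. This confines $\mathit{In}$ and $\mathit{Out}$ to $\mathbb N$. Finally, for auxiliary $N$ we have $I[N]=\mathbb Q\setminus J[N]$ and $I[N]\subseteq J[N]$.

The same equations show that $(I',J)$ is normal for every fixpoint $I'$ of $\Omega^1(\cdot,J)$, and that $(I,J')$ is normal for every fixpoint $J'$ of $\Omega^2(I,\cdot)$.

By the table, the fixpoints of $\Omega$ correspond to the solutions of $X=Y=\Theta(X,Y)$, with $\le_p$ corresponding to inclusion. This proves Item 1. The stable fixpoints correspond to those solutions that also satisfy
$$X=\mu X'.\Theta(X',X)\qquad\text{and}\qquad X=\nu Y'.\Theta(X,Y').\tag{2}$$

Let $X^*=\mu X.\nu Y.\Theta(X,Y)$. By definition, $X^*$ is the least solution of the second equation in (2). It remains to show that it satisfies the first.

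Put $X_0=\mu X'.\Theta(X',X^*)$. Since $X^*=\Theta(X^*,X^*)$, we have $X_0\subseteq X^*$. Hence $Y_0=\nu Y.\Theta(X_0,Y)$ is contained in $X^*$, and
$$Y_0=\Theta(X_0,Y_0)\subseteq\Theta(X_0,X^*)=X_0.$$
Thus $X_0$ is a pre-fixpoint of $X\mapsto\nu Y.\Theta(X,Y)$, which gives $X^*\subseteq X_0$. This proves Item 2. ∎

## 5 Upper Bounds over the Rational Timeline

The matching bound cannot be read off the definition of the well-founded fixpoint. The operator $\Omega^2(I,\cdot)$ is iterated starting from $I$. So $I$ both contributes facts to the upper bound and restricts the interpretations $K$ from which further facts are derived. The resulting formula is neither positive nor negative in $I$. We remove this obstacle by defining the *order* in which facts become true.

For each ordinal $\alpha$, put
$$I_\alpha=\bigcup_{\beta<\alpha}\Omega^1(I_\beta,J_\beta),$$
and let $J_\alpha$ be the least $J\supseteq I_\alpha$ with $\Omega^2(I_\alpha,J)\subseteq J$. It exists because these sets $J$ include $\mathbb F$ and are closed under intersections. The next lemma is a variant of the constructions in [5, 6].

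**Lemma 5.1.** The sequence $(I_\alpha,J_\alpha)$ is $\le_p$-increasing, and its limit is the ultimate well-founded model.

*Proof.* Suppose that the sequence is increasing below $\alpha$. For $\beta,\beta'<\alpha$ and $\eta=\max(\beta,\beta')$, we have
$$\Omega^1(I_{\beta'},J_{\beta'})\subseteq\Omega^1(I_\eta,J_\eta)\subseteq\Omega^2(I_\eta,J_\eta)\subseteq J_\eta\subseteq J_\beta.$$
So $I_\beta\subseteq I_\alpha\subseteq J_\beta$. Then $\Omega^2(I_\alpha,J_\beta)\subseteq\Omega^2(I_\beta,J_\beta)\subseteq J_\beta$, which gives $J_\alpha\subseteq J_\beta$. The sequence is thus increasing, and $I_{\alpha+1}=\Omega^1(I_\alpha,J_\alpha)$.

Let $\infty$ denote an ordinal from which the sequence is constant. Then $I_\infty=\Omega^1(I_\infty,J_\infty)\subseteq T(I_\infty)$. Hence $\Omega^2(I_\infty,\cdot)$ maps supersets of $I_\infty$ to supersets of $I_\infty$, and $J_\infty$ is its least fixpoint. By induction, every fixpoint of $\Omega^1(\cdot,J_\infty)$ contains every $I_\alpha$. So $(I_\infty,J_\infty)$ is stable.

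Let $(I,J)$ be any stable fixpoint, and assume $(I_\beta,J_\beta)\le_p(I,J)$ for all $\beta<\alpha$. Then $I_\alpha\subseteq I$. The set $I'=I\cap J_\alpha$ satisfies $\Omega^1(I',J)\subseteq I$ and
$$\Omega^1(I',J)\subseteq T(I')\subseteq\Omega^2(I_\alpha,J_\alpha)\subseteq J_\alpha.$$
So $I'$ is a pre-fixpoint of $\Omega^1(\cdot,J)$, whence $I\subseteq J_\alpha$. Now $\Omega^2(I,J_\alpha)\subseteq\Omega^2(I_\alpha,J_\alpha)\subseteq J_\alpha$ gives $J\subseteq J_\alpha$. Thus $(I_\alpha,J_\alpha)\le_p(I,J)$ for all $\alpha$. ∎

For $f\in I_\infty$, let $|f|$ be the least $\alpha$ with $f\in I_{\alpha+1}$. For all other point facts, put $|f|=\infty$. For $\alpha\le\infty$, put
$$R_\alpha=\{(h,f)\mid |h|<\min(\alpha,|f|)\}.$$

For an arbitrary relation $R\subseteq\mathbb F^2$, write $R^f=\{h\mid(h,f)\in R\}$, and define two sets.

- $\mathrm{Poss}(R)$ is the least set $Y$ that contains $f$ whenever $f\in T(K)$ for some $K$ with $R^f\subseteq K\subseteq Y$.
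- $\mathrm{Cert}(R)$ is the set of all $f$ such that $f\in T(K)$ for every $K$ with $R^f\subseteq K\subseteq\mathrm{Poss}(R)$.

The operator $\mathrm{Poss}$ is antitone on all relations, and so $\mathrm{Cert}$ is monotone.

**Lemma 5.2.** For $\alpha\le\infty$, we have $\mathrm{Poss}(R_\alpha)=J_\alpha$ and $\mathrm{Cert}(R_\alpha)=I_{\alpha+1}$.

*Proof.* Note that $R_\alpha^f=I_{\min(\alpha,|f|)}$. The set $J_\alpha$ is closed under the rule defining $\mathrm{Poss}(R_\alpha)$. Indeed, facts with $|f|<\alpha$ lie in $I_\alpha$, and any other fact produced by the rule lies in $\Omega^2(I_\alpha,J_\alpha)$.

Conversely, let $Y=\mathrm{Poss}(R_\alpha)$. By induction on $|f|<\alpha$, the witness $K=I_{|f|}$ shows that $f\in Y$. Hence $I_\alpha\subseteq Y$. Since $R^f_\alpha\subseteq I_\alpha$ for all $f$, we also have $\Omega^2(I_\alpha,Y)\subseteq Y$. So $Y=J_\alpha$.

If $|f|\ge\alpha$, then $f\in\mathrm{Cert}(R_\alpha)$ now says precisely that $f\in\Omega^1(I_\alpha,J_\alpha)=I_{\alpha+1}$. If $|f|=\beta<\alpha$, then $f\in I_{\alpha+1}$. In that case also $f\in\mathrm{Cert}(R_\alpha)$, because $f\in\Omega^1(I_\beta,J_\beta)$ and $J_\alpha\subseteq J_\beta$. ∎

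Write $f\preceq g$ if $|f|<\infty$ and $|f|\le|g|$. Write $f\prec g$ if $|f|<|g|$. Define a monotone operator $\Lambda$ on pairs of binary relations by

$$\begin{aligned}
\Lambda^1(W,S)&=\big\{(f,g)\ \big|\ f\in\mathrm{Cert}(\{(h,l)\mid (h,l)\in S,\ (h,g)\in S\})\big\},\\
\Lambda^2(W,S)&=\big\{(f,g)\ \big|\ (f,f)\in W,\ g\notin\mathrm{Cert}(\{(h,l)\mid (f,h)\notin W,\ (l,h)\notin W\})\big\}.
\end{aligned}$$

**Lemma 5.3.** The least fixpoint of $\Lambda$ is $(\preceq,\prec)$.

*Proof.* For $S={\prec}$, the argument of $\mathrm{Cert}$ in the first line is $R_{|g|}$. For $W={\preceq}$ and $|f|<\infty$, its argument in the second line is $R_{|f|}$. By Lemma 5.2, $(\preceq,\prec)$ is therefore a fixpoint.

Let $(W,S)$ be any fixpoint. We prove, by induction on $\alpha=|f|<\infty$, that $f\preceq g$ implies $(f,g)\in W$ and that $f\prec g$ implies $(f,g)\in S$.

Suppose $f\preceq g$. If $(h,l)\in R_\alpha$, then $|h|<\alpha$, $h\prec l$ and $h\prec g$. By induction, the argument of $\mathrm{Cert}$ in the first line contains $R_\alpha$. Since $f\in I_{\alpha+1}=\mathrm{Cert}(R_\alpha)$, we get $(f,g)\in W$. In particular, $(f,f)\in W$.

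Suppose $f\prec g$, and let $(f,h)\notin W$ and $(l,h)\notin W$. The previous paragraph gives $|h|<\alpha$. If $|l|\le|h|$, induction would give $(l,h)\in W$, so $|h|<|l|$. Thus the argument of $\mathrm{Cert}$ in the second line is contained in $R_\alpha$. Since $g\notin I_{\alpha+1}=\mathrm{Cert}(R_\alpha)$, we get $(f,g)\in S$. ∎

**Proposition 5.1.** Over $\mathbb Q$, the truth problem is in $\Pi^1_1$ for the ultimate Kripke-Kleene semantics, and in $\Sigma^\mu_3$ for the ultimate well-founded semantics.

*Proof.* Code point facts by natural numbers, and treat $\mathcal D$ and $\Pi$ as number parameters. Both $f\in T(K)$ and $f\notin T(K)$ are $\Sigma^1_1$: guess the truth sets of the subexpressions of the ground rules, and check the semantic clauses.

Let $\psi(f,K)$ be either statement, and consider
$$\exists K\,\big(X\subseteq K\subseteq Y\ \wedge\ \psi(f,K)\big).\tag{3}$$
This condition is $\Sigma^1_1$, antitone in $X$ and monotone in $Y$. Hence $\Omega$, viewed as acting on the pair $(I,\mathbb F\setminus J)$ of true and false facts, extends to a monotone $\Pi^1_1$ operator on all pairs of sets. Its iteration from $(\emptyset,\emptyset)$ is the Kripke-Kleene iteration. This proves the first claim.

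Put $\psi$ in Kleene's normal form. Then (3) says that a certain tree has an infinite branch. Its nodes are the pairs $(\kappa,\xi)$ of a binary string and a sequence of numbers of the same length such that

- all initial segments of the pair satisfy $\rho$;
- $\kappa(i)=1$ implies $i\in Y$, and $\kappa(i)=0$ implies $i\notin X$.

A branch exists iff the root belongs to the greatest set of nodes in which every node has a child. So (3) is expressed by a $\Pi^\mu_1$ formula that is negative in $X$ and positive in $Y$.

The sets $\mathrm{Poss}(R)$ and $\mathbb F\setminus\mathrm{Cert}(R)$ are the two components of the least fixpoint of
$$(Y,Y')\mapsto\Big(\{f\mid\exists K\,(R^f\subseteq K\subseteq Y,\ f\in T(K))\},\ \{f\mid\exists K\,(R^f\subseteq K\subseteq Y,\ f\notin T(K))\}\Big).$$
Coding the two sets as one, we obtain a $\Sigma^\mu_2$ formula for $f\notin\mathrm{Cert}(R)$ that is negative in $R$.

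Consequently $\Lambda^1$ is $\Pi^\mu_2$ and $\Lambda^2$ is $\Sigma^\mu_2$, and both are positive in $W$ and $S$. The least fixpoint of $\Lambda$ is therefore $\Sigma^\mu_3$. By Lemmas 5.1 and 5.3, $f$ is true iff $(f,f)$ lies in its first component. ∎

**Theorem 5.1.** Over $\mathbb Q$, a set $A\subseteq\mathbb N$ is definable

1. under the ultimate Kripke-Kleene semantics iff $A\in\Pi^1_1$;
2. under the ultimate well-founded semantics iff $A\in\Sigma^\mu_3$.

In both cases, a propositional program and the dataset $\mathcal D_0$ suffice.

*Proof.* Proposition 5.1 gives the forward directions. For $A\in\Pi^1_1$, apply Proposition 4.1 to the constant operator $\Theta(X,Y)=A$ and the identity function. For $A\in\Sigma^\mu_3$, apply it to the operator and function of Lemma 2.1. ∎

**Corollary 5.1.** Over $\mathbb Q$, the two truth problems are respectively $\Pi^1_1$-complete and $\Sigma^\mu_3$-complete under many-one reductions. Each is already complete for a fixed propositional program and the dataset $\mathcal D_0$. The second problem is not in $\Pi^\mu_3$, and hence is not arithmetical in any $\Pi^1_1$ set.

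*Proof.* Completeness follows from Proposition 5.1 and Theorem 5.1. Applying Theorem 5.1 to the truth problem itself gives the fixed program.

List the propositional programs effectively. If the second problem were in $\Pi^\mu_3$, then the set of all $n$ such that $(\mathit{Goal},n)$ is not true for the $n$th program over $\mathcal D_0$ would be in $\Sigma^\mu_3$. Some program in the list would define this set through $\mathit{Goal}$, which is contradictory at its own index. ∎

## 6 Two Decidable Cases

Theorem 3.1 uses both the density of time and unbounded intervals. Removing either restores decidability.

**Theorem 6.1.** Over $\mathbb Q$, both truth problems are decidable for programs in which every interval is bounded.

*Proof.* Rescale time so that all numbers in the input are integers. Call an interpretation *coarse* if it is constant on every interval $(m,m+1)$ with $m\in\mathbb Z$. These are exactly the interpretations invariant under all order automorphisms $\pi$ of $\mathbb Q$ with $\pi(0)=0$ and $\pi(t+1)=\pi(t)+1$. The operator $T$ commutes with these automorphisms, so $\Omega$ maps coarse pairs to coarse pairs.

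The Kripke-Kleene iteration therefore stays coarse. So does the sequence of Lemma 5.1, since $J_\alpha$ is obtained by iterating $J\mapsto I_\alpha\cup\Omega^2(I_\alpha,J)$ from $I_\alpha$. The proof of that lemma applies to every consistent approximator on a powerset. Hence the two models are the Kripke-Kleene and well-founded fixpoints of the restriction of $\Omega$ to coarse pairs.

Regard a coarse interpretation as a $\mathbb Z$-indexed word whose letter $m$ describes $[m,m+1)$. As the intervals are bounded, there is a computable $d$ such that letter $m$ of $\Omega(I,J)$ depends only on letter $m$ of the dataset and on letters $m-d,\dots,m+d$ of $I$ and $J$.

This finite function is computable. Following [14], represent an arbitrary $K$ on that window by the sets
$$\{s\in\mathbb Q\cap[0,1)\mid(g,m+i+s)\in K\}\qquad(g\in\mathcal G,\ |i|\le d).$$
Metric atoms with integer endpoints become first-order formulas over these sets and the order. Quantification over $K$ becomes monadic second-order (MSO) quantification, and the MSO theory of $(\mathbb Q\cap[0,1),<)$ is decidable [16].

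It follows that the restricted operator is effectively MSO-definable in $(\mathbb Z,<,0)$. So are its least fixpoint and its least stable fixpoint. The MSO theory of this structure is also decidable [16]. ∎

**Theorem 6.2.** Over $\mathbb Z$, both truth problems are EXPSPACE-complete in data complexity. That is, they are in EXPSPACE for every fixed program, and EXPSPACE-hard for some fixed program.

*Proof. Membership.* A point fact $f$ fails to be true in the ultimate Kripke-Kleene model iff some fixpoint $(I,J)$ of $\Omega$ has $f\notin I$. The same holds for the ultimate well-founded model and stable fixpoints. We recognise such pairs by a two-way alternating parity automaton of exponential size. Emptiness of these automata on infinite words is decidable in polynomial space [18, 20], which gives the bound. A play is accepting if the highest priority that occurs infinitely often is even.

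The input word has tracks for $I$, $J$ and the point facts of $\mathcal D$, with $\mathbb Z$ folded at 0. Exponentially many states suffice to check the third track, the inclusion $I\subseteq J$, and the condition $f\notin I$.

For a fixed program, each $g\in\mathcal G$ has a polynomial-size formula $\varphi_g$ of linear temporal logic with past operators that expresses $(g,t)\in T(K)$. It is the disjunction of the dataset bit for $g$ and the bodies of the ground rules for $g$, with head boxes turned into converse diamonds.

The standard tableau [11] verifies such a formula, or its negation, with exponentially many states. It guesses the true subformulas at each point, and checks local consistency and a Büchi condition in each direction.

From the tableau we build a component $\mathrm{Find}(\varphi,\mathit{yes},\mathit{no})$ with priorities 1 and 2. Started at $t$, it guesses a tableau state containing $\varphi$ and sends one copy in each direction. These copies guess $K$ and the rest of the tableau. At every point $s$ and for every $h\in\mathcal G$, the component also launches the test $\mathit{yes}(h)$ if $(h,s)\in K$, and the test $\mathit{no}(h)$ otherwise.

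If the two tests succeed exactly on $Y$ and on $\mathbb F\setminus X$, the component accepts iff $\varphi$ holds at $t$ in some $K$ with $X\subseteq K\subseteq Y$. With the tests "in $J$" and "not in $I$", these components and their duals check that $\Omega(I,J)=(I,J)$.

For stability, we add two families of states.

- The state $p_g$ has priority 3. At $t$, it accepts if $(g,t)\in I$, and otherwise calls $\mathrm{Find}(\varphi_g,\ p,\ \text{not in }I)$. Infinitely many recursive calls are rejecting, so these states compute a least fixpoint. They accept exactly on $\operatorname{lfp}\Omega^2(I,\cdot)$.
- The state $q_g$ has priority 2 and calls $\mathrm{Find}(\neg\varphi_g,\ \text{in }J,\ q)$. Infinitely many recursive calls are accepting. So these states accept on the greatest set $N$ such that each $f'\in N$ lies outside $T(K)$ for some $K$ with $\mathbb F\setminus N\subseteq K\subseteq J$. For a fixpoint $(I,J)$, this set is the complement of $\operatorname{lfp}\Omega^1(\cdot,J)$.

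A fixpoint is therefore stable iff $p_g$ accepts at every $(g,t)\in J$ and the dual of $q_g$ accepts at every $(g,t)\in I$.

*Hardness.* Fix a deterministic Turing machine for an EXPSPACE-complete language. On a given input it uses at most $2^n-2$ cells, where $n$ is polynomial in the input length. Let $\gamma$ be its local rule, with $\gamma(x,\#,z)=\#$. The dataset writes the initial configuration on $[0,2^n)$ with predicates $\mathit{Cell}_\sigma$, using $\#$ at both ends and one interval for the blanks. Consider the rules
$$\mathit{Cell}_{\gamma(x,y,z)}\leftarrow\boxminus_1\mathit{Old}_x\wedge\mathit{Old}_y\wedge\boxplus_1\mathit{Old}_z,\qquad \mathit{Cell}_\#\leftarrow\mathit{Old}_\#,\qquad \mathit{Acc}\leftarrow\Diamond^+_{\ge0}\mathit{Cell}_{\tau},\tag{4}$$
where $\tau$ ranges over the accepting letters.

Adding the rules $\mathit{Old}_\sigma\leftarrow\boxminus_{2^n}\mathit{Cell}_\sigma$ gives a positive program $\Pi^+$ whose least model $M$ lists the successive configurations, as in [3]. Thus $(\mathit{Acc},0)\in M$ iff the machine accepts. We must obtain the shift by $2^n$ from a fixed program.

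Add constants $b_0,\dots,b_n$ to the dataset, with predicates $\mathit{Bit}$, $\mathit{First}$, $\mathit{Last}$ and $\mathit{Succ}$ describing this list at all times. Take auxiliary predicates $\mathit{One}(u)$, $\mathit{Carry}(u)$, $Z$ and $Z_\sigma$. Each has a rule $N\leftarrow\mathsf{not}\ N$, guarded by $\mathit{Bit}(u)$ in the unary cases. The following conditions describe a binary counter that increases towards the past:

$$\begin{aligned}
\mathit{First}(u)&\to\mathit{Carry}(u),\\
\mathit{Succ}(u,v)&\to\big(\mathit{Carry}(v)\leftrightarrow(\mathit{One}(u)\wedge\mathit{Carry}(u))\big),\\
\mathit{Bit}(u)&\to\big(\boxminus_1\mathit{One}(u)\leftrightarrow(\mathit{One}(u)\text{ xor }\mathit{Carry}(u))\big),\\
\mathit{Last}(u)&\to\big(Z\leftrightarrow\neg\mathit{One}(u)\big)\wedge\big(Z_\sigma\leftrightarrow(\mathit{One}(u)\wedge\mathit{Cell}_\sigma)\big).
\end{aligned}$$

The negation of each condition is a disjunction of bodies, which we call *errors*. The fixed program consists of (4), the rules for the auxiliary predicates, and, for every letter $\sigma$ and every error $E$,
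$$\boxplus_{\ge0}\mathit{Old}_\sigma\leftarrow E,\qquad\mathit{Old}_\sigma\leftarrow\mathit{One}(u),\qquad\mathit{Old}_\sigma\leftarrow Z\,\mathcal S_{\ge1}\,Z_\sigma.$$

Suppose that $I$ and $J$ interpret the list predicates as the dataset does, and that the auxiliary predicates are empty in $I$ and hold everywhere in $J$. Every fixpoint of $\Omega$ has these properties.

For $I\subseteq K\subseteq J$, the first two kinds of rule derive $\mathit{Old}_\sigma$ at $t$ unless the counter is zero at $t$ and no error occurs at any time $s\le t$. In that case, the top bit is 0 on $(t-2^n,t]$ and 1 at $t-2^n$. The third rule then fires iff $(\mathit{Cell}_\sigma,t-2^n)\in K$. Moreover, this case occurs for some $K$ that differs from $I$ only on auxiliary predicates. Hence
$$(\mathit{Old}_\sigma,t)\in\Omega^1(I,J)\iff(\mathit{Cell}_\sigma,t-2^n)\in I.$$

The rules (4) are positive, so $\Omega^1(I,J)=T_{\mathcal D,\Pi^+}(I)$ for all such pairs. Every fixpoint $(I,J)$ of $\Omega$ thus has $M\subseteq I$. Also $\Omega^1(M,J)=M$, so $I=M$ if the fixpoint is stable. Since the Kripke-Kleene fixpoint is below the well-founded one, the true facts of both models are exactly $M$. ∎

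## 7 Comparison with Previous Work

The operator $T$ and the use of consistent AFT for DatalogMTL$^\neg$ are due to Pollaci [15], who considers neither complexity nor the ultimate approximator. Positive and stratified DatalogMTL are PSPACE-complete in data complexity [21, 19]. Wałęga et al. [22] proved that the existence of a standard two-valued stable model is undecidable over $\mathbb Q$ and decidable over $\mathbb Z$. We know of no earlier result on the ultimate semantics of this language.

Ultimate approximators were introduced by Denecker, Marek and Truszczyński [5], whose propositional complexity analysis already uses $\Omega^1$ as a validity test. For ordinary logic programs over infinite Herbrand universes, the standard Kripke-Kleene and well-founded semantics have the same expressive power, namely $\Pi^1_1$ [17]. Likewise, the least fixpoint of Kripke's theory of truth remains $\Pi^1_1$-complete under supervaluation [4]. The first half of Theorem 5.1 fits this pattern. The second half departs from it: the two ultimate semantics lie two levels of a strict hierarchy apart.

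Several of our tools are borrowed. Packing computations into unit intervals is a standard source of undecidability in dense time [1, 22], and the link between tilings and $\Sigma^1_1$ is due to Harel [8]. The dense-time encodings use Boolean connectives under temporal operators, or rules that hold at all times. Theorem 3.1 has neither available. The operator $\Lambda$ is modelled on Moschovakis's stage comparison theorem [13], and Kreutzer [10] used stage comparison to eliminate non-monotone inductions. The step specific to our setting is Lemma 5.2, which makes the construction monotone without a further alternation of fixpoints.

## 8 Conclusions and Future Work

Over the rationals, the ultimate Kripke-Kleene and well-founded semantics of DatalogMTL$^\neg$ define exactly the $\Pi^1_1$ and the $\Sigma^\mu_3$ subsets of $\mathbb N$. Each of the three fixpoints in $\Sigma^\mu_3$ has a concrete source: the accumulation of true facts, the removal of unfounded facts, and the quantification over interpretations within one step. Both semantics are decidable for programs with bounded intervals, and both are EXPSPACE-complete in data complexity over the integers.

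Two questions remain open. Theorem 3.1 uses since, until and a punctual interval, and we do not know how much of the hierarchy survives without them. We have also not determined the exact complexity of the bounded case in Theorem 6.1.

## References

1. R. Alur and T. A. Henzinger. Real-time logics: complexity and expressiveness. *Information and Computation* 104, 1993.
2. J. C. Bradfield. Fixpoints, games and the difference hierarchy. *RAIRO Theoretical Informatics and Applications* 37(1), 2003.
3. S. Brandt, E. Güzel Kalaycı, V. Ryzhikov, G. Xiao and M. Zakharyaschev. Querying log data with metric temporal logic. *Journal of Artificial Intelligence Research* 62, 2018.
4. J. P. Burgess. The truth is never simple. *Journal of Symbolic Logic* 51, 1986.
5. M. Denecker, V. W. Marek and M. Truszczyński. Ultimate approximation and its application in nonmonotonic knowledge representation systems. *Information and Computation* 192, 2004.
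6. M. Denecker and J. Vennekens. Well-founded semantics and the algebraic theory of non-monotone inductive definitions. *LPNMR*, 2007.
7. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.
8. D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM* 33, 1986.
9. P. G. Hinman. *Recursion-Theoretic Hierarchies*. Springer, 1978.
10. S. Kreutzer. Expressive equivalence of least and inflationary fixed-point logic. *Annals of Pure and Applied Logic* 130, 2004.
11. O. Lichtenstein, A. Pnueli and L. Zuck. The glory of the past. *Logics of Programs*, 1985.
12. R. S. Lubarsky. μ-definable sets of integers. *Journal of Symbolic Logic* 58, 1993.
13. Y. N. Moschovakis. *Elementary Induction on Abstract Structures*. North-Holland, 1974.
14. J. Ouaknine, A. Rabinovich and J. Worrell. Time-bounded verification. *CONCUR*, 2009.
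15. S. Pollaci. Fixpoint semantics for DatalogMTL with negation. *ICLP 2025*; arXiv:2601.03841.
16. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS* 141, 1969.
17. J. S. Schlipf. The expressive powers of the logic programming semantics. *Journal of Computer and System Sciences* 51, 1995.
18. O. Serre. Parity games played on transition graphs of one-counter processes. *FoSSaCS*, 2006.
19. D. J. Tena Cucala, P. A. Wałęga, B. Cuenca Grau and E. V. Kostylev. Stratified negation in Datalog with metric temporal operators. *AAAI*, 2021.
20. M. Y. Vardi. Reasoning about the past with two-way automata. *ICALP*, 1998.
21. P. A. Wałęga, B. Cuenca Grau, M. Kaminski and E. V. Kostylev. DatalogMTL: computational complexity and expressive power. *IJCAI*, 2019.
22. P. A. Wałęga, D. J. Tena Cucala, B. Cuenca Grau and E. V. Kostylev. The stable model semantics of Datalog with metric temporal operators. *Theory and Practice of Logic Programming* 24, 2024.
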